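# Why the sampling proportions can select any minimum: the limits of comparing resampling with reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Resampling and reweighting correct a sampling bias without changing the objective, yet they can lead stochastic gradient descent (SGD) to different minima. An, Ying and Zhu explained this through examples in which reweighting fails once the bias passes a threshold. We determine how far this picture extends, working with the exact SGD chain. For two groups on the line, the selected minimizer always moves monotonically with the sampling proportion. In every other case the dependence can be arbitrary. With three or more groups, any assignment of local minimizers to disjoint compact sets of sampling proportions occurs, even when the population loss is prescribed. Two groups produce every such assignment in dimension two. We also construct a problem on which only exact resampling succeeds, and one on which only exact resampling fails. On the line, the best relative barrier gap compatible with $N$ reversals of the outcome is $e^{-\Theta(N)}$, and deciding whether a small bias can make reweighting fail is NP-hard.

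## 1 Introduction

Suppose that $k$ groups make up proportions $a=(a_1,\dots,a_k)$ of a population but are sampled with proportions $f$. Reweighting multiplies the gradient of group $i$ by $a_i/f_i$, while resampling restores $f=a$. Both give unbiased gradients, with different noise.

An, Ying and Zhu (2021) showed that this difference can decide which minimum is found. In their two-group example, a diffusion model of SGD favors the global minimum under resampling. Under reweighting it favors the other minimum once $f_2/f_1$ is below an explicit threshold (their Lemmas 3 and 4). They extend the comparison to $k$ wells, each belonging to one group, and leave the general multi-dimensional case open.

A single reversal of this comparison is easy to produce, because reweighting for one problem is resampling for a rescaled problem. The substantial question concerns all sampling proportions at once. For a fixed problem, what can the set of successful proportions look like? One might hope that it is always an interval or a connected region, or at least that it can be recognized efficiently.

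**Main contributions.** We answer this question for every number of groups $k$ and every dimension $d$.

- For $(k,d)=(2,1)$, a threshold law holds with no assumption on the shapes of the wells (Theorem 2).
- For every other $(k,d)$, outcomes can be prescribed arbitrarily on disjoint compact sets of proportions (Theorems 4 and 6).
- For $k\ge3$, the successful set can be exactly $\{a\}$, or exactly its complement (Theorem 5).
- We find the optimal order of the barrier gap for $N$ reversals on the line (Theorem 7). We also show that no efficient general failure criterion exists unless P = NP (Theorem 8).

**Related work.** It is known that SGD can prefer a non-global minimum. An and Ying (2021) trace one such preference to unequal Lipschitz constants, and Ziyin et al. (2021) show convergence to local maxima at large learning rates. Shirokoff and Zaleski (2024) describe the invariant measures for separable losses and give examples whose support misses the global minimum. We borrow their use of monotone update maps.

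The closest general theory is that of Azizian et al. (2024), building on Freidlin and Wentzell (2012). For a given noise model, it identifies an energy whose minimizers carry the stationary mass. Our potential $S_f$ is the one-dimensional form of that energy. We study the inverse problem: which families of energies can a single finite sum generate as $f$ varies? The literature on importance sampling (Needell et al., 2014; Zhao and Zhang, 2015) also varies $f$, but with the aim of improving convergence rates for convex problems.

## 2 Problem setup

Let $\Delta$ be the set of probability vectors in $\mathbb R^k$ with positive entries, and fix $a\in\Delta$. The population loss is $V=\sum_i a_iV_i$ on $\mathbb R^d$. For $f\in\Delta$, SGD draws an index $i$ with probability $f_i$, independently at each step, and sets
$$\theta_{n+1}=\theta_n-\eta\frac{a_i}{f_i}\nabla V_i(\theta_n).\tag{1}$$
The case $f=a$ is resampling, and every other $f$ is reweighting.

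We call $(V_i)$ an *instance* if the following conditions hold.

- Each $\nabla V_i$ is Lipschitz and $|\nabla V_i|\le C(1+|\nabla V|)$.
- $V$ is bounded below, has finitely many critical points, and satisfies $|\nabla V|\to\infty$ at infinity.

For small $\eta$, Taylor's formula gives
$$\mathbb E[V(\theta_{n+1})\mid\theta_n]\le V(\theta_n)-\tfrac\eta2|\nabla V(\theta_n)|^2+C\eta^2.$$
Summing shows that the time-averaged laws are tight from every starting point, and their limit points are stationary. Truncation and Fatou's lemma then give, for every stationary law $\pi$,
$$\int|\nabla V|^2\,d\pi\le 2C\eta.\tag{2}$$
The stationary mass therefore concentrates near the critical points.

We say that $f$ **selects** a local minimizer $\theta^*$ if $\pi_\eta\to\delta_{\theta^*}$ weakly as $\eta\to0$, for every choice of stationary laws $\pi_\eta$ of (1).

On the line we write $x$ for $\theta$ and put $g(x)=(a_iV_i'(x))_{i\le k}$. Let $G$ be the set of vectors in $\mathbb R^k$ with both a positive and a negative entry, and let
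$$G_+=\Big\{g\in G:\sum_i g_i>0\Big\},\qquad W=\Big\{g\in G:\sum_i g_i=1\Big\}.$$
SGD can move both ways from $x$ exactly when $g(x)\in G$. An instance on the line is *communicating* if this holds on the smallest closed interval containing its critical points.

For $g\in G$, define $P_g(f)$ as the unique real root $p$ of
$$\sum_i\int_0^{g_i}e^{-ps/f_i}\,ds=0.\tag{3}$$
The left side has negative derivative in $p$ and runs from $+\infty$ to $-\infty$. Hence $P_g(f)$ is analytic in $(g,f)$ and has the sign of $\sum_i g_i$. For $p\ne0$, equation (3) reads
$$\sum_i f_ie^{-pg_i/f_i}=1,\tag{4}$$
so $P_g(f)$ is the classical Cramér–Lundberg exponent of one step. Equation (3) also shows that $P_{cg}=P_g/c$ for $c\neq0$, and that $P_g$ extends to a function homogeneous of degree one in $f$.

## 3 Two-group analysis

We first need the stationary law of the discrete chain. The exponent in the next lemma is the usual quasi-potential. We give a direct proof because Theorem 5 needs accuracy up to constant factors.

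**Lemma 1.** *Let $d=1$ and $k\ge2$, and fix $f\in\Delta$. Suppose that $g(x)\in G$ on a compact interval $J$, and put*
$$S_f(x)=\int^xP_{g(s)}(f)\,ds.$$
*There is a constant $C$ with the following property. For all small $\eta$ and every stationary law $\pi$, there is $Z\ge0$ such that*
$$C^{-1}Z\int_Ie^{-S_f/\eta}\,dx\le\pi(I)\le CZ\int_Ie^{-S_f/\eta}\,dx$$
*for all intervals $I\subset J$ of length at least $C\eta$.*

In particular, a selected point in the interior of $J$ minimizes $S_f$ on $J$. For a communicating instance, (2) gives a converse: a unique minimizer of $S_f$ is selected. Since $S_f'$ has the sign of $V'$, the two functions have the same local minimizers.

By a *double well* we mean a communicating instance whose critical points are two minimizers $x_-<x_+$ and a maximizer $x_0$ between them. Its *barriers* are $B_\pm(f)=S_f(x_0)-S_f(x_\pm)$. If they differ, the minimizer with the larger barrier is selected.

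As an illustration, take the piecewise linear example of An, Ying and Zhu with $a=(0.4,0.6)$ and $\epsilon=0.1$, and round its corners slightly. Away from the corners, $g=(0.4,-0.06)$ on $(-1,0)$ and $g=(0.04,-0.6)$ on $(0,1)$. At $f=(\frac12,\frac12)$, equation (4) gives $B_-\approx5.7$ and $B_+\approx8.7$. SGD thus selects the global minimizer $x_+$, although the diffusion formula in their Lemma 4 favors $x_-$.

So the diffusion can misplace the threshold. The threshold structure itself, however, is general.

**Theorem 2.** *Let $k=2$ and $d=1$. For every instance, the selected minimizer is a monotone function of $f_1$ on the set where a minimizer is selected. For a communicating instance, this set omits only finitely many values of $f_1$.*

The proofs of both statements are in Appendix A. In a double well, the outcome changes at most once. If resampling succeeds, at most one direction of bias can be harmful.

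## 4 Multi-group analysis

With two groups, one group pushes left throughout the communicating interval and the other pushes right. A third group lets them exchange roles. Take $g,g'\in G_+$ with $g_i<0$ and $g'_j<0$. If $i=j$, the segment between them lies in $G_+$. Otherwise both can be joined by segments to $3e_l-e_i-e_j$, where $l\notin\{i,j\}$. Thus **$G_+$ and $W$ are connected when $k\ge3$.**

A small example shows the effect. Let $k=3$ and $t=f_1/(f_1+f_2)$. Build one slope from two stretches with gradient vectors $(M,-1,0)$ and $(-1,M,0)$, where $M$ is large. Build the other from one stretch with gradient vector $-(1+s,-1,0)$, where $s$ is small. For suitable lengths, the two barriers are close to a common multiple of
$$-t\log t-(1-t)\log(1-t)\qquad\text{and}\qquad 3t(1-t).$$
The second is larger at $t=0.5$, and the first is larger at both $t=0.1$ and $t=0.9$. The outcome reverses twice.

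The key fact is that such stretches can reproduce any continuous dependence on $f$.

**Lemma 3.** *For every $k\ge2$ and every compact $F\subset\Delta$, the linear span of $\{P_w:w\in W\}$ is dense in $C(F)$.*

Now let $U$ be any smooth function on $\mathbb R$ that is bounded below, has bounded second derivative and finitely many critical points, and satisfies $|U'|\to\infty$. Denote its local minimizers by $x_1<\dots<x_m$.

**Theorem 4.** *Let $k\ge3$ and $a\in\Delta$. Let $F_1,\dots,F_m$ be disjoint compact subsets of $\Delta$. There is a smooth communicating instance with population loss exactly $U$ in which, for each $j$, every $f\in F_j$ selects $x_j$.*

For example, success and failure can alternate any finite number of times along a short segment leaving $a$. Even if $V$ is known exactly, the outcomes at finitely many proportions place no restriction on the outcome at another.

**Exact resampling results.** The next theorem controls the whole of $\Delta$ at once.

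**Theorem 5.** *Let $k\ge3$ and $a\in\Delta$. There is a double well in which $f=a$ selects the global minimizer and every $f\ne a$ selects the non-global one. There is another in which $f=a$ selects the non-global minimizer and every $f\ne a$ selects the global one.*

The first example is the strongest possible advantage for resampling, since every nonzero bias makes reweighting fail. By Theorem 2, neither example exists with two groups on the line.

**Multi-dimensional results.** A second coordinate can retain information about recent samples, and this can replace the third group.

**Theorem 6.** *Let $k\ge2$ and $d\ge2$, and take $U$, $a$ and $F_1,\dots,F_m$ as above. For some $\kappa>0$ there is a smooth instance on $\mathbb R\times\mathbb R^{d-1}$ with population loss $U(x)+\kappa|y|^2$ in which, for each $j$, every $f\in F_j$ selects $(x_j,0)$.*

The threshold law therefore has no general multi-dimensional extension, even when the population loss is quadratic in the added coordinates. Appendix B contains the proofs for this section.

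## 5 Margin and complexity analysis

We next ask how pronounced the reversals can be. Define the *margin* of a double well by
$$\gamma(f)=\frac{B_-(f)-B_+(f)}{B_-(f)+B_+(f)}.$$
Let $\Gamma\subset\Delta$ be a compact segment of positive length. Let $\gamma_N(\Gamma)$ be the supremum of $\min_j(-1)^j\gamma(f^j)$ over all double wells and all points $f^0,\dots,f^N$ taken in order along $\Gamma$.

**Theorem 7.** *There are $c,C>0$, depending only on $\Gamma$, such that $\gamma_N(\Gamma)\le Ce^{-cN}$ for all $N\ge1$. If $k\ge3$ and the ratios $f_2:\dots:f_k$ are constant along $\Gamma$, then also $\gamma_N(\Gamma)\ge e^{-CN}$.*

Suppose that we vary the share of one group. At a small margin $\gamma$, two groups allow at most one reversal, while the maximum for three or more groups is $\Theta(\log(1/\gamma))$.

When the number of groups grows, even recognizing a harmful bias becomes hard.

**Theorem 8.** *Fix $\varepsilon\in(0,1)$. Consider double wells with uniform $a$ and piecewise linear $V_i'$ given by rational data, with $k$ part of the input. It is NP-hard to decide whether some $f$ with $\max_i|f_i/a_i-1|\le\varepsilon$ selects the non-global minimizer. This holds even under the promise that resampling selects the global one.*

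Both theorems are proved in Appendix C.

## 6 Discussions

The threshold picture of An, Ying and Zhu holds for all instances precisely when there are two groups and one parameter. In every other case, a guarantee must use information about the individual group losses, such as their assumption that each well belongs to one group. Our constructions lie outside that class.

The results describe equilibrium as $\eta\to0$ with $f$ fixed. They do not describe short training runs, and the required learning rate in Theorem 5 depends on $f$. We do not know whether Theorem 7 has an analogue in higher dimensions, or how many reversals standard learning models can produce.

## References

- J. An and L. Ying. Combining resampling and reweighting for faithful stochastic optimization. arXiv:2105.14694, 2021.
- J. An, L. Ying and Y. Zhu. Why resampling outperforms reweighting for correcting sampling bias with stochastic gradients. ICLR, 2021.
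- W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241, 2024.
- G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2, 1989.
- M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.
- J. Håstad. Some optimal inapproximability results. *J. ACM* 48, 2001.
- D. Needell, N. Srebro and R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. NeurIPS, 2014.
- D. Shirokoff and P. Zaleski. Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions. arXiv:2409.12243, 2024.
- P. Zhao and T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. ICML, 2015.
- L. Ziyin, B. Li, J. B. Simon and M. Ueda. SGD with a constant large learning rate can converge to local maxima. arXiv:2107.11774, 2021.

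## A Proofs in section 3

### A.1 Proof of Lemma 1

For later use, we prove the statement for the marginal of the first coordinate $x$ in any dimension. We assume that $|\partial_xV_i|\le C(1+|x|)$ everywhere. We also assume that, for $x$ in a neighborhood $J'$ of $J$, the vector $(a_i\partial_xV_i)_i=g(x)$ depends only on $x$ and lies in $G$. Both assumptions hold in the setting of the lemma. For small $\eta$, no step from outside $J'$ reaches $J$.

Put $v_i=-g_i/f_i$ and $\psi=e^{S_f/\eta}$, and define
$$A\varphi(x)=\sum_if_i\int_x^{x+\eta v_i(x)}\varphi(s)\,ds.$$
If $\varphi$ is bounded and supported in $J$, stationarity applied to a primitive of $\varphi$ gives $\int_{J'}A\varphi\,d\pi=0$.

Since $S_f'$ is Lipschitz, for $x\in J$ we have
$$A\psi(x)=\eta\psi(x)\Big[\sum_if_i\int_0^{v_i(x)}e^{S_f'(x)s}\,ds+O(\eta)\Big]=O(\eta^2)\,\psi(x),\tag{5}$$
because the sum vanishes by (3). Also, $\psi$ changes by a bounded factor over distances $O(\eta)$.

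For $\xi\in J$, set
$$K_\xi(x)=\sum_if_i\int_x^{x+\eta v_i(x)}\psi(s)\,(1_{s>\xi}-1_{x>\xi})\,ds,\qquad H(\xi)=\int_{J'}K_\xi\,d\pi.$$
The $i$th integral is zero unless the step crosses $\xi$. In that case it is the positive integral of $\psi$ over the overshoot. At each point near $J$, one velocity is at least $2c_1$ and another is at most $-2c_1$, for some $c_1>0$. All velocities are bounded by some $C_1$. Therefore
$$c\eta\psi(\xi)\,\pi(|x-\xi|\le c_1\eta)\le H(\xi)\le C\eta\psi(\xi)\,\pi(|x-\xi|\le C_1\eta).\tag{6}$$

For $\xi<\zeta$ in $J$, we have
$$K_\xi-K_\zeta=A(\psi1_{(\xi,\zeta]})-1_{(\xi,\zeta]}A\psi.$$
If $\zeta-\xi\le c_1\eta$, then (5) and (6) yield
$$|H(\xi)-H(\zeta)|\le C\eta^2\psi(\xi)\,\pi((\xi,\zeta])\le C'\eta\min\{H(\xi),H(\zeta)\}.$$
Any two points of $J$ are linked by $O(1/\eta)$ such steps. Hence all values of $H$ agree up to a constant factor.

Take $Z=H(\xi_0)/\eta^2$ for some $\xi_0\in J$. Covering $I$ by intervals of radius $c_1\eta$ and using the first inequality in (6) gives the upper bound. Packing $I$ with disjoint intervals of radius $C_1\eta$ and using the second gives the lower bound. ∎

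### A.2 Proof of Theorem 2

We first show that for $g=(A,-B)$ with $A,B>0$ and $A\ne B$, the function
$$q(t)=\frac{P_g(t,1-t)}{t(1-t)}$$
is strictly increasing. By (4), $q(t)$ is the nonzero root of
$$\Phi(q,t)=te^{-\alpha}+(1-t)e^\beta-1,\qquad\alpha=qA(1-t),\quad\beta=qBt.$$
Since $\Phi$ is strictly convex in $q$ and $\Phi(0,t)=0$, the derivative $\Phi_q$ has the sign of $q$ at the root.

At the root we also have $t/(1-t)=(e^\beta-1)/(1-e^{-\alpha})$. With $h(s)=s/(e^s-1)$, this gives
$$\Phi_t=e^{-\alpha}-e^\beta+\frac{t}{1-t}\alpha e^{-\alpha}+\frac{1-t}{t}\beta e^\beta=(e^\beta-1)(1-e^{-\alpha})\,[h'(-\alpha)-h'(\beta)].$$
The function $h(s)=\frac s2\coth\frac s2-\frac s2$ is strictly convex, because $(y\coth y)''=2(y\coth y-1)/\sinh^2y>0$. Both $\alpha$ and $\beta$ have the sign of $q$, so $\Phi_t$ has the sign of $-q$. Thus $q'=-\Phi_t/\Phi_q>0$.

Suppose that $g(x)\in G$ on an interval. By continuity we may label the groups so that $g_1>0>g_2$ there. Integrating in $x$, we find that for $x<x'$ in this interval,
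$$\frac{S_f(x')-S_f(x)}{f_1f_2}\quad\text{is strictly increasing in }f_1.\tag{7}$$
Any two minimizers therefore tie for at most one value of $f_1$. This proves the second assertion.

For the first, let $x_*$ and $x^*$ be the smallest and largest minimizers selected by any $f$. We may assume $x_*<x^*$. We claim that $g\in G$ on $[x_*,x^*]$.

Suppose that all $g_i(x)\ge0$ at some point $x$ of this interval. For every $f$ and small $\eta$ the update maps are increasing, so $(-\infty,x]$ is invariant and carries a stationary law. Selection of $x^*$ forces $x=x^*$. Then $\sum_i g_i(x)=0$, so $g(x)=0$ and $\delta_x$ is stationary for every $f$. This contradicts selection of $x_*$. The case of nonpositive entries is symmetric, which proves the claim.

Lemma 1 now applies on a neighborhood of $[x_*,x^*]$. If $f$ selects $x$ and $f'$ selects $x'>x$, then
$$S_f(x')-S_f(x)\ge0\ge S_{f'}(x')-S_{f'}(x).$$
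By (7), $f_1'\le f_1$. ∎

## B Proofs in section 4

### B.1 Proof of Lemma 3

We use the duality scheme familiar from Cybenko (1989), followed by a Paley–Wiener argument. If the span is not dense, some nonzero finite signed measure $\nu$ on $F$ annihilates every $P_w$. By scaling, it annihilates $P_g$ for all $g\in G_+$.

*Step 1: coordinates.* Let $n=k-1$, $\ell=\log(1/f_k)$, and $\lambda_i=\ell f_k/f_i$ for $i\le n$. Then $\sum_i1/\lambda_i=(e^\ell-1)/\ell$, which has positive derivative in $\ell$ and ranges over $(1,\infty)$. Hence $f\mapsto\lambda$ is a diffeomorphism from $\Delta$ onto
$$\Lambda=\Big\{\lambda\in(0,\infty)^n:\sum_i1/\lambda_i>1\Big\}.$$
Regard $\nu$ as a measure on $\Lambda$. Let $h$ be the minimum of $\sum_i\lambda_i$ on its support, and let $b>0$ be the minimum of $\min_i\lambda_i$ there. We will show that $\nu$ vanishes on $\{\sum_i\lambda_i<h+b\}$, which contradicts the definition of $h$.

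*Step 2: an expansion.* Take $g=(M_1,\dots,M_n,-1)$. The substitution $p=f_k(\ell+z)$ turns (4) into
$$z=\log\Big(1-\sum_i\epsilon_ie^{-\beta_iz}\Big),\qquad\epsilon_i=f_ie^{-M_i\lambda_i},\quad\beta_i=M_i\lambda_i/\ell.\tag{8}$$
We allow complex $M$ of large norm. Let $K=C_0|M|$, with $C_0$ chosen so that $|\beta_i|\le K$ on the support of $\nu$. We may assume that $K\ge1$ and $1/K<\ell$ there.

Treat $\epsilon$ as a free complex variable with $|\epsilon_i|\le r:=1/(20nK)$. The right side of (8) is then a contraction of the disc $|z|\le1/K$ into its interior. Its fixed point is holomorphic in $(\epsilon,\beta)$, and Cauchy's estimates give
$$z(\epsilon,\beta)=\sum_\alpha c_\alpha(\beta)\epsilon^\alpha,\qquad|c_\alpha|\le r^{-|\alpha|}.$$
The variable $y=1-e^z$ satisfies $y=\sum_i\epsilon_i(1-y)^{-\beta_i}$. Lagrange inversion for $\log(1-y)$ gives the coefficient of $\epsilon_1\cdots\epsilon_n$:
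$$c_{\mathbf 1}=-\partial_y^{\,n-1}(1-y)^{-1-\sum_i\beta_i}\Big|_{y=0}=-\prod_{j=1}^{n-1}\Big(j+\frac{M\cdot\lambda}{\ell}\Big).$$

*Step 3: isolating this coefficient.* For $T\subset\{1,\dots,n\}$, let $\epsilon_T$ be $\epsilon$ with the entries outside $T$ set to zero. Take real $M$ near $R\mathbf1$, with $R$ large, and send $M_i\to\infty$ for $i\notin T$. Then $P_g$ increases, stays below $f_k\ell$, and converges to the unique positive root of (4) with those terms deleted. This root is $f_k(\ell+z(\epsilon_T,\beta))$. By dominated convergence,
$$\int f_k\big(\ell+z(\epsilon_T,\beta)\big)\,d\nu=0.\tag{9}$$

Now let $M=R\mathbf1+\mathrm i\xi$ with $\xi\in\mathbb R^n$, and suppose that $|M|\le c_0e^{Rb}$, where $c_0=1/(40nC_0)$. Then $|\epsilon_i|\le e^{-Rb}\le r/2$ along the whole segment from $R\mathbf1$ to $M$. So (9) holds at $M$ by analytic continuation.

Sum (9) over $T$ with signs $(-1)^{n-|T|}$. Only monomials containing every $\epsilon_i$ survive. Those other than $\epsilon_1\cdots\epsilon_n$ contribute at most $C|M|^{n+1}e^{-R(h+b)}$ in total. With $d\tilde\nu=f_1\cdots f_k\,d\nu$, we obtain
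$$\Big|\int\prod_{j=1}^{n-1}\Big(j+\frac{M\cdot\lambda}\ell\Big)e^{-M\cdot\lambda}\,d\tilde\nu\Big|\le C|M|^{n+1}e^{-R(h+b)}.\tag{10}$$
If $|M|>c_0e^{Rb}$, the trivial bound $C|M|^{n-1}e^{-Rh}$ implies the same estimate. Thus (10) holds for all $\xi$ and all large $R$.

*Step 4: the support.* Define
$$L\psi(\lambda)=\prod_{j=1}^{n-1}\big(j-\ell(\lambda)^{-1}\partial_s\big)\,\psi(s\lambda)\Big|_{s=1}.$$
The integrand in (10) is $Le^{-M\cdot\lambda}$. Each ray from the origin meets $\Lambda$ in an interval. Along it, $L$ is a linear ordinary differential operator with smooth coefficients and nonvanishing leading coefficient. For $n=1$ it is the identity.

Let $\varphi\in C_c^\infty(\Lambda)$ be supported in $\{\sum_i\lambda_i\le h'\}$, with $h'<h+b$. Solve $L\psi=\varphi$ along each ray, with $\psi=0$ near the outer end. The solution is smooth on $\Lambda$ and vanishes where $\sum_i\lambda_i>h'$. After multiplying by a cutoff, we have $\psi\in C_c^\infty(\Lambda)$ and $L\psi=\varphi$ on the support of $\nu$.

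Fourier inversion gives
$$\psi(\lambda)=\int\hat\psi(M)e^{-M\cdot\lambda}\,d\xi,\qquad\hat\psi(M)=(2\pi)^{-n}\int\psi(\lambda)e^{M\cdot\lambda}\,d\lambda.$$
Integration by parts shows that $|\hat\psi(M)|\le C|M|^{-2n-2}e^{Rh'}$. Apply $L$, integrate against $\tilde\nu$ and use (10). This gives
$$\Big|\int\varphi\,d\tilde\nu\Big|\le Ce^{R(h'-h-b)},$$
which tends to zero as $R\to\infty$. Hence $\nu$ vanishes on $\{\sum_i\lambda_i<h+b\}$. ∎

### B.2 Proof of Theorem 4

*Step 1: a construction with jumps, valid for every $k\ge2$.* Let $F=\bigcup_jF_j$. Let $\sigma_j$ equal $0$ on $F_j$ and $1$ on the rest of $F$. These functions are continuous on $F$. By Lemma 3, for each $j<m$ there is a finite sum with
$$\Big|\sum_lc_{jl}P_{w_{jl}}-(\sigma_{j+1}-\sigma_j)\Big|\le\frac1{8m}\quad\text{on }F.$$

The derivative $U'$ takes both signs in $(x_j,x_{j+1})$. For small $\tau>0$ we can therefore choose disjoint closed intervals $I_{jl}\subset(x_j,x_{j+1})$, free of critical points, with
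$$\int_{I_{jl}}\frac{dx}{U'(x)}=\tau c_{jl}.$$
On $I_{jl}$ put $g=U'w_{jl}$. This interval contributes exactly $\tau c_{jl}P_{w_{jl}}(f)$ to $S_f$.

Let $J$ be a compact interval with all critical points in its interior. On the rest of $J$ put $g=U'a+R(e_1-e_2)$. Outside $J$, cut off the second term smoothly. As $R\to\infty$, we have $g/R\to e_1-e_2\in G$ uniformly on this part of $J$, so $P_g=P_{g/R}/R\to0$ uniformly for $f\in F$. Fix $R$ so large that $g\in G$ there and the integral of $|P_g|$ over this part is at most $\tau/8$.

Now $\sum_ig_i=U'$ everywhere. For $f\in F_j$ and $l\ne j$, we have $S_f(x_l)-S_f(x_j)\ge3\tau/4$. Thus $x_j$ is the unique minimizer of $S_f$ on $J$. By compactness there is $\tau_0>0$ such that, for every $j$,
$$S_f(x)-S_f(x_j)\ge\tau_0\quad\text{for all }f\in F_j\text{ and all critical points }x\ne x_j.\tag{11}$$

*Step 2: removing the jumps when $k\ge3$.* At each of the finitely many jump points $\xi$, both one-sided limits of $g/U'$ lie in $W$. This set is connected and relatively open in its hyperplane. We can therefore modify $g/U'$ on $[\xi-\delta,\xi+\delta]$ so that it becomes smooth and stays in a compact subset of $W$ independent of $\delta$.

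This changes $S_f$ by $O(\delta)$, uniformly for $f\in F$. For small $\delta$, (11) survives with $\tau_0/2$. Define $V_i(x)=U(0)+a_i^{-1}\int_0^xg_i$. These functions form a smooth communicating instance with population loss $U$. Lemma 1 and (2) finish the proof. ∎

### B.3 Proof of Theorem 5

We need a construction with no approximation error. Write $c^\pm=\max(\pm c,0)$.

**Lemma 9.** *Let $k\ge3$, $w_1,\dots,w_n\in W$ and $c_1,\dots,c_n\in\mathbb R$. There is a double well with*
$$B_-=B_0+\sum_jc_j^+P_{w_j},\qquad B_+=B_0+\sum_jc_j^-P_{w_j},$$
*where the function $B_0$ does not depend on the $c_j$. Either minimizer can be made the unique global one without changing $B_--B_+$. Whenever $B_-(f)=B_+(f)$, the proportions $f$ select $x_+$.*

*Proof.* Let $u=e_1-e_2$. By connectedness of $G_+$, there is a continuous piecewise linear $g$ on $[-1,0]$ with the following properties.

- It equals $-u+(x+1)a$ near $-1$ and $u-xa$ near $0$.
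- It lies in $G_+$ on $(-1,0)$.
- It takes each of the values $w_1,\dots,w_n,2w_1$ on an interval of its own.

Extend it to $[0,1]$ by $g(x+1)=-g(x)$. Outside $[-1,1]$, put
$$g(-1-r)=-u-ra,\qquad g(1+r)=-u+\frac{r^3}{1+r^2}\,a\qquad(r\ge0).$$
This defines a double well. Its two barriers equal the same function $B_0$, because $P_{-g}=-P_g$.

Suppose that $g\equiv\pm w$ on an interval, with $w\in G_+$. Lengthening this interval by $L$ adds $LP_w$ to the barrier on that side and $L\sum_i w_i$ to the depth of that well. Lengthen the interval of $w_j$ by $c_j^+$ and that of $-w_j$ by $c_j^-$. This gives the stated formulas.

To deepen a chosen well, lengthen its interval of $\pm2w_1$ by $2L$, and lengthen the other well's interval of $\mp w_1$ by $L$. Both barriers gain $LP_{w_1}$, while the depths gain $4L$ and $L$.

Finally, suppose that the barriers tie. Near $g=-u$, equation (3) shows that $P_g(f)$ equals $\sum_i g_i$ times a positive continuous function. Hence $S_f$ grows quadratically on both sides of $x_-$, and quartically to the right of $x_+$. By Lemma 1, the mass near $x_-$ is $O(\eta^{1/2}/\eta^{1/4})$ times the mass near $x_+$. The mass near $x_0$ is exponentially small, so (2) shows that $x_+$ is selected. ∎

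It remains to find a combination $D=\sum_jc_jP_{w_j}$ with $D(a)=0$ and $D>0$ elsewhere on $\Delta$.

Fix $i<k$ and put $t=f_i/(f_i+f_k)$. For $g=(1+s)e_i-e_k$, write $P_g(f)=(f_i+f_k)\,t(1-t)\,q(s,t)$. With $E(x)=(1-e^{-x})/x$, equation (3) becomes
$$(1+s)E\big((1+s)(1-t)q\big)-E(-tq)=0.$$
At $s=q=0$, the derivative in $q$ is $-\frac12$ for every $t$. Thus $q$ is analytic near $\{0\}\times[0,1]$. With $b=1-t$, comparing coefficients gives
$$q=2s-\tfrac43(1+b)s^2+\tfrac29(5+4b+5b^2)s^3+O(s^4).$$

Let $\mathcal Q$ be the span of the functions $q(s,\cdot)$ for small $s>0$. Its closure in $C^2[0,1]$ contains the three displayed coefficients, and hence all quadratic polynomials.

Put $t_*=a_i/(a_i+a_k)$. Choose $q_0,q_1,q_2\in\mathcal Q$ close in $C^2$ to $1$, $t-t_*$ and $(t-t_*)^2$. Adding small multiples of $q_0$ and $q_1$ to $q_2$ gives $d_i\in\mathcal Q$ with
$$d_i(t_*)=d_i'(t_*)=0,\qquad d_i''\ge1\ \text{ on }[0,1].$$
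Then
$$D(f)=\sum_{i<k}\frac{f_if_k}{f_i+f_k}\,d_i\Big(\frac{f_i}{f_i+f_k}\Big)$$
lies in the span of the $P_w$. It is nonnegative and vanishes only at $f=a$.

By Lemma 9, every $f\ne a$ selects $x_-$ and $f=a$ selects $x_+$. Either point can be made the global minimizer. ∎

### B.4 Proof of Theorem 6

If we add $\kappa|z|^2$ in new variables $z$ to every $V_i$, those variables contract to zero and do not affect the others. In view of Theorem 4, it therefore suffices to treat $k=d=2$.

We start from the discontinuous $g$ of Step 1 in B.2 and its potential $S_f$, which satisfies (11). The second coordinate will let SGD cross each jump at a small cost.

*Step 1: the instance.* Take $\delta$ so small that the $6\delta$-neighborhoods of the jumps are disjoint, lie in $J$ and contain no critical point. Choose three smooth functions:

- $n_0(x)$ equals $(g_1-g_2)/2$ at distance at least $\delta$ from the jumps, and is bounded on $J$ independently of $\delta$.
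- $\chi(x)\in[0,1]$ equals $1$ within $2\delta$ of a jump and $0$ beyond distance $3\delta$ from the jumps.
- $\phi(y)$ is fixed and compactly supported, with $\phi(\pm1)=0$ and $\phi(\pm\frac12)=1$.

For constants $R'$ and $\kappa$ chosen below, set
$$n(x,y)=n_0(x)+R'\chi(x)\phi(y),\qquad\Psi(x,y)=\int_0^xn(s,y)\,ds-\kappa y,$$
$$V=U(x)+\kappa y^2,\qquad a_1V_1=\tfrac12V+\Psi,\qquad a_2V_2=\tfrac12V-\Psi.$$
This is a smooth instance.

For $c\in[-1,1]$, the vector field $X_c=-\frac12\nabla V-c\nabla\Psi$ has components
$$\dot x=-\tfrac12U'(x)-c\,n(x,y),\qquad\dot y=-\kappa(y-c)+O(1),\tag{12}$$
where the $O(1)$ term is bounded independently of $\kappa$. A draw of group 1 is an Euler step of size $\eta/f_1$ along $X_1$. A draw of group 2 is an Euler step of size $\eta/f_2$ along $X_{-1}$.

For large $\kappa$ and small $\eta$, both steps shrink the distance from $y$ to $[-2,2]$ by a factor at most $1-\eta\kappa$. Every stationary law is therefore supported in $|y|\le2$.

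*Step 2: a short path across a jump $\xi$.* Evaluate $\dot x$ at $y=c$.

- For $\delta\le|x-\xi|\le6\delta$, the controls $c=\pm1$ give the velocities $-g_1(x)$ and $-g_2(x)$. These have opposite signs, each constant on either side of $\xi$.
- For $|x-\xi|\le2\delta$, the controls $c=\pm\frac12$ give $-\frac12U'\mp\frac12(n_0+R')$. These have fixed opposite signs once $R'$ is large.

We can choose $R'$ and $v>0$ independently of $\delta$ so that all these speeds are at least $2v$. They remain at least $v$ when $|y-c|\le\epsilon_0$, for a fixed $\epsilon_0>0$.

Now choose $\kappa$ large, depending on $\delta$. By (12), after a control $c$ is switched on, $y$ enters $[c-\epsilon_0,c+\epsilon_0]$ and stays there. For large $\kappa$ this takes time at most $\delta/(4v)$, during which $x$ moves by at most $\delta/4$.

Let $I_-=[\xi-5\delta,\xi-4\delta]$ and $I_+=[\xi+4\delta,\xi+5\delta]$. From any point of $I_-\times[-2,2]$, move right in three stages:

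1. Use the appropriate $c\in\{\pm1\}$ until $x=\xi-\frac32\delta$.
2. Use the appropriate $c\in\{\pm\frac12\}$ until $x=\xi+\frac32\delta$.
3. Use the appropriate $c\in\{\pm1\}$ until $x=\xi+\frac92\delta$.

The total time is at most $12\delta/v$. The same construction crosses from right to left.

*Step 3: the cost of crossing.* We have $X_c=\frac{1+c}2X_1+\frac{1-c}2X_{-1}$. In each stage, interleave draws of the two groups so that their accumulated step sizes follow these shares to within $O(\eta)$. By summation by parts and Gronwall's inequality, the iterates stay within $O(\eta)$ of the controlled path, uniformly in its starting point.

Each step has size at least $\eta$. So for small $\eta$, some sequence of at most $T=\lceil13\delta/(v\eta)\rceil$ draws brings $x$ into $I_+$. Stationarity and a union bound give
$$T\,\pi(x\in I_+)\ge(\min_if_i)^T\,\pi(x\in I_-),\tag{13}$$
and the same inequality holds with $I_-$ and $I_+$ exchanged.

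*Step 4: selection.* Remove from $J$ the open $4\delta$-neighborhoods of the jumps. Near each remaining component, $a_i\partial_xV_i=g_i(x)$. The version of Lemma 1 proved in A.1 therefore applies on each component, with the common potential $S_f$ and a separate constant $Z$.

By (13), the constants of adjacent components differ by a factor at most $e^{C\delta/\eta}$ for small $\eta$. Here $C$ is independent of $\delta$ and of $f\in F$. The number of jumps is fixed, so we can choose $\delta$ such that any two of these constants differ by a factor at most $e^{\tau_0/(2\eta)}$.

Let $f\in F_j$. By (11), a small neighborhood of any critical point other than $x_j$ has exponentially less mass than a neighborhood of $x_j$. Together with (2), this shows that $f$ selects $(x_j,0)$. ∎

## C Proofs in section 5

### C.1 Proof of Theorem 7

All constants below depend only on $\Gamma$.

*Upper bound.* Parametrize the line through $\Gamma$ by arclength as $f(t)$, with $f(0)=f^*\in\Gamma$. We claim that for some $r>0$ and every $g\in G_+$, the function $P_g(f(t))$ extends holomorphically to $|t|\le r$ and satisfies
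$$|P_g(f(t))-P_g(f^*)|\le\tfrac12P_g(f^*).\tag{14}$$

Rescale $g$ so that $P_g(f^*)=1$. Then (4) gives $g_i\ge f_i^*\log f_i^*\ge-1$. Put $\phi_i(y)=\int_0^{g_i}e^{-ys}\,ds$ and $y_i=1/f_i^*$. Direct estimates of the integrals give
$$c\min(1,g_i^2)\le-\phi_i'(y_i)\le C\min(1,g_i^2),\qquad|\phi_i''(y)|\le C\min(1,g_i^2)$$
for complex $y$ with $|y-y_i|\le\frac12$. With $\Omega=\sum_iy_i|\phi_i'(y_i)|>0$, the left side of (3) is therefore
$$\sum_i\phi_i\big(p/f_i(t)\big)=-\Omega\big[(p-1)+O(|t|+|p-1|^2)\big],$$
uniformly in $g$.

Take $r_1\le\frac12$ small, and then $r$ much smaller. By Rouché's theorem there is exactly one root in $|p-1|<r_1$ whenever $|t|\le r$. It is holomorphic in $t$. For real $t$ it is real by uniqueness, so it equals $P_g(f(t))$. This proves (14), and integration in $x$ gives the same estimate for $B_-$ and $B_+$.

Split $\Gamma$ into $L$ pieces of length at most $r/2$, where $L$ depends only on $\Gamma$. If the margin alternates in sign at $N+1$ points, some piece contains $n\ge(N+1)/L$ consecutive ones. Take its midpoint as $f^*$.

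Then $D=B_--B_+$ has $n-1$ zeros $t_j\in[-r/4,r/4]$. The maximum principle for $D(t)/\prod_j(t-t_j)$ gives, for real $|t|\le r/4$,
$$|D(t)|\le(2/3)^{n-1}\cdot\tfrac32(B_-+B_+)(0)\le3\,(2/3)^{n-1}(B_-+B_+)(t).$$
Hence $\gamma_N(\Gamma)\le Ce^{-cN}$.

*Lower bound.* Write $f=(t,(1-t)b_2,\dots,(1-t)b_k)$ on $\Gamma$, and use the coordinate $z=(1-t)/t$. For $u=(1,\rho,-1-\rho,0,\dots,0)$, expanding (3) gives
$$\lim_{s\downarrow0}\frac{P_{u+sa}(f)}s=\frac2{\sum_iu_i^2/f_i}=\frac{2(1-t)}{z+c(\rho)},\qquad c(\rho)=\frac{\rho^2}{b_2}+\frac{(1+\rho)^2}{b_3}.\tag{15}$$
The function $c(\rho)$ takes every value in $[c_0,\infty)$, for some $c_0>0$.

Let $z_0,\dots,z_N$ be equally spaced across the range of $z$, and let $\zeta_1,\dots,\zeta_N$ be the midpoints between them. Consider the partial fraction expansion
$$\mathcal R(z)=\frac{\prod_{j=1}^N(z-\zeta_j)}{\prod_{j=0}^N(z+c_0+j/N)}=\sum_{j=0}^N\frac{A_j}{z+c_0+j/N}.$$
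The values $\mathcal R(z_l)$ alternate in sign. Since $l!(N-l)!\ge(N/2e)^N$, we have
$$|\mathcal R(z_l)|\ge c^N\frac{l!(N-l)!}{N^N}\ge e^{-C'N},\qquad|A_j|\le\frac{C^NN^N}{j!(N-j)!}\le e^{C'N}.$$

Choose $u_j$ of the above form with $c(\rho_j)=c_0+j/N$. Apply Lemma 9 with $w_j=(u_j+sa)/s$ and coefficients $TA_j$. Let $T\to\infty$ and then $s\downarrow0$. By (15), the margin at $z_l$ converges to
$$\mathcal R(z_l)\Big/\sum_j\frac{|A_j|}{z_l+c_0+j/N}.$$
These numbers alternate in sign and have absolute value at least $e^{-CN}$. Replacing $\mathcal R$ by $-\mathcal R$ if necessary completes the proof. ∎

### C.2 Proof of Theorem 8

We use the following form of the hardness of Max-Cut (Håstad, 2001). There are constants $0<\alpha<\beta<1$ such that it is NP-hard to distinguish multigraphs with maximum cut at most $\alpha|E|$ from those with maximum cut at least $\beta|E|$.

Take a multigraph on the vertices $1,\dots,k-1$, and use group $k$ as a reference. Let $Q$ be the set of allowed proportions. Put $\vartheta=(\alpha+\beta)/2$, and let $\sigma_i(f)$ be $(f_i/f_k-1)/\varepsilon$ clipped to $[0,1]$.

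The function $f_k(|\sigma_i-\sigma_j|-\vartheta)$ is continuous and homogeneous of degree one in $(f_i,f_j,f_k)$. On $Q$, the ratios of these three variables lie in a compact set depending only on $\varepsilon$. By Lemma 3 for three groups, a fixed finite combination of functions $P_w$, with each $w$ supported on $\{i,j,k\}$, approximates it to within $f_k(\beta-\alpha)/4$. By continuity, the vectors and coefficients can be taken rational.

Sum this combination over the edges and apply Lemma 9, making $x_+$ the global minimizer. No ties will be needed, so we replace the right tail by $g(x_++r)=-u+ra$. Successive constant pieces can be joined by at most two segments, as shown in Section 4. We thus obtain, in polynomial time, a double well with rational piecewise linear derivatives such that
$$\bigg|\frac{B_-(f)-B_+(f)}{f_k|E|}-\Big(\frac1{|E|}\sum_{ij\in E}|\sigma_i-\sigma_j|-\vartheta\Big)\bigg|\le\frac{\beta-\alpha}4\qquad(f\in Q).$$

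At $f=a$ all $\sigma_i$ vanish. Hence $B_-<B_+$, and resampling selects the global minimizer.

The sum $\sum_{ij\in E}|\sigma_i-\sigma_j|$ is convex in $\sigma\in[0,1]^{k-1}$, so it is at most the maximum cut. If that cut is at most $\alpha|E|$, every $f\in Q$ selects $x_+$.

Conversely, suppose that some cut has at least $\beta|E|$ edges. Take $f_i$ proportional to $1+\varepsilon$ on one side of the cut and to $1$ for all other groups. Then $f\in Q$, and $\sigma$ is the indicator of that side. Thus $B_->B_+$, and $f$ selects the non-global minimizer $x_-$. ∎
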